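# The Price of Confidence in Interactive Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many adaptively chosen experiments are needed to reach a good decision with failure probability $\delta$. For a class of $n$ models and constant $\delta$, the decision–estimation coefficient answers this question up to a factor of about $\log n$, but the known upper and lower bounds drift apart as $\delta\to0$. We close this gap with a single-round min–max value of Sibson's information of order $1/\log(1/\delta)$. For identification problems it determines the sample complexity within a factor $O(\log n)$, uniformly over $\delta\le1/8$. The likelihoods are arbitrary, and each model may be assigned its own failure probability. We extend the result to estimation and reward maximization. We also obtain a single-letter formula for the optimal error exponents of fixed-budget hypothesis testing and best-arm identification that is correct within a factor of two.

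## 1 Introduction

In active learning, bandit problems and adaptive hypothesis testing, a learner spends a budget of experiments, chooses each one in light of earlier outcomes, and then commits to a decision (Chernoff, 1959). The basic statistical question is how large the budget must be. The decision–estimation coefficient (DEC) gives a general answer through an optimization problem over a single round (Foster et al., 2021, 2023; Chen et al., 2024). At constant confidence, the resulting bounds agree up to roughly the logarithm of the number of models.

This agreement is lost when failure must be rare. The general upper bounds grow at least linearly in $\log(1/\delta)$, and the DEC lower bounds do not grow at all. Neither is right in general. Locating one anomalous stream among $n$ takes order $n\log(1/\delta)$ observations under Gaussian noise, but only order $n+\log(1/\delta)$ under erasures, even when the two problems have the same Hellinger geometry.

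Two lines of work address parts of this gap. Minimax-quantile methods give lower bounds that depend on $\delta$ (Ma et al., 2024; Bongole et al., 2026), without a matching algorithm for general classes. Work on fixed-budget identification studies the error exponent (Nitinawarat et al., 2013; Qin, 2022), whose known exact descriptions are limits of multi-stage games (Komiyama et al., 2022).

We give a single-round characterization that is uniform in the confidence level. It measures information with a divergence of order $\alpha=1/\log(1/\delta)$. For every identification problem and every $\delta\le 1/8$, the resulting coefficient $C$ and the optimal budget $T^\star(\delta)$ satisfy

$$\frac1{128\,C}\le T^\star(\delta)\le 1+\frac{1+\log n}{C}.$$

The upper bound comes from a policy that maximizes Sibson's information under a projected, tilted posterior. The lower bound comes from a subadditivity inequality whose constant does not deteriorate as $\alpha\to0$.

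Section 2 sets up the problem and Section 3 states the characterization. Sections 4 and 5 give its two halves, and Section 6 draws consequences. Section 7 reviews earlier work and Section 8 examines explicit examples. All proofs are in the appendix.

## 2 Background

Let $\Theta$ be a set of $n\ge2$ models, $\Xi$ a countable set of designs, and $\mathcal X$ an outcome space with a $\sigma$-finite reference measure. Under model $\theta$, design $\xi$ produces an outcome with density $p_{\theta,\xi}$, independently of the past. Logarithms are natural unless a base is shown.

**Interactive Decision Problems.** Each decision $a$ is acceptable for a set of models $G_a\subseteq\Theta$, and every model has an acceptable decision. Given a loss $L$ and an accuracy $\varepsilon$, we take $G_a=\{\theta:L(\theta,a)\le\varepsilon\}$. A *$T$-round procedure* runs at most $T$ adaptively chosen designs and returns a decision $\hat a$. It may randomize and may repeat designs.

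**Definition 1 (Sample complexity).** For $\delta=(\delta_\theta)\in(0,1)^\Theta$, let $T^\star(\delta)$ be the least $T$ for which some $T$-round procedure satisfies $\mathbb P_\theta(\theta\notin G_{\hat a})\le\delta_\theta$ for all $\theta$.

A scalar $\delta$ stands for a constant vector. In that case $T^\star(\delta)$ is the budget needed to bring the worst-case $(1-\delta)$-quantile of the loss down to $\varepsilon$.

The *Helly number* of the problem is the least $h\ge2$ such that every set of models contained in no $G_a$ has a subset of size at most $h$ contained in no $G_a$. It equals $2$ for *identification problems*, where the sets $G_a$ are disjoint, and for estimating a vector in the supremum norm. By Helly's theorem, it is at most $d+1$ when $L$ is convex in $a\in\mathbb R^d$.

**Hellinger Divergences.** For $\alpha\in(0,1)$, define

$$H_\alpha(p,q):=1-\int p^\alpha q^{1-\alpha}=\mathbb E_q\big[1-(p/q)^\alpha\big]\in[0,1].$$

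The order $1/2$ gives the squared Hellinger distance. Since $(1-r^\alpha)/\alpha$ increases to $-\log r$ as $\alpha$ decreases to $0$,

$$H_\alpha(p,q)/\alpha\ \uparrow\ \mathrm{KL}(q\,\|\,p)\qquad\text{as }\alpha\downarrow0. \tag{1}$$

## 3 A Confidence-Dependent Coefficient

The coefficient asks how much the best single experiment reveals when no decision is yet safe. We call a probability vector on $\Theta$ a *belief*.

**Definition 2 (Undecided beliefs).** For an integer $h\ge2$, let $\mathcal U_h$ be the set of beliefs $u$ with $u(G_a)\le1-1/h$ for every decision $a$.

The set $\mathcal U_h$ is a convex polytope, possibly empty.

**Definition 3 (Confidence coefficient).** For a vector of orders $\alpha\in(0,1)^\Theta$, let

$$J_\alpha(u,\xi):=\inf_q\sum_\theta u_\theta\,H_{\alpha_\theta}(p_{\theta,\xi},q),\qquad C_h(\alpha):=\inf_{u\in\mathcal U_h}\ \sup_{\xi\in\Xi}\ J_\alpha(u,\xi),$$

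where $q$ ranges over densities and $\inf\emptyset=\infty$.

For a scalar order, $J_\alpha=1-\exp\{-(1-\alpha)I_\alpha\}$, where $I_\alpha$ is Sibson's information between $\theta\sim u$ and the outcome (Sibson, 1969). Our main result is the following.

**Proposition 1 (Sample complexity at high confidence).** *Suppose the Helly number is at most $h$ and $\delta_\theta\le h^{-3}$ for all $\theta$. With $\alpha_\theta:=1/\log(1/\delta_\theta)$,*

$$\frac1{64\,h\,C_h(\alpha)}\ \le\ T^\star(\delta)\ \le\ 1+\frac{1+\log n}{C_h(\alpha)}.$$

The gap between the two sides is $O(h\log n)$ whatever the value of $\delta$. Because $\delta$ is a vector, the result describes the trade-off among the failure probabilities of different models as well as the worst case.

The choice of order has a simple reading. Rejecting a model at level $\delta$ takes about $\log(1/\delta)$ nats of evidence, and further evidence against it is wasted. The integrand $1-e^{-\alpha\log(q/p)}$ of $H_\alpha$ counts evidence in exactly these units and saturates after about one unit.

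**Relation to the DEC.** Replacing the Hellinger distance by $H_\alpha$ in a constrained DEC for the failure probability gives

$$\mathrm{dec}_\alpha(c):=\sup_{(q_\xi)}\ \inf_{\lambda,\rho}\ \max\Big\{\rho(a:\theta\notin G_a)\ :\ \theta\in\Theta,\ \ \mathbb E_{\xi\sim\lambda}H_{\alpha_\theta}(p_{\theta,\xi},q_\xi)\le c\Big\}.$$

Here $\lambda$ and $\rho$ are distributions over designs and decisions, and $\max\emptyset=0$. Our coefficient is a dual form of this quantity.

**Lemma 1 (Duality).** *Let $c>0$. If $C_h(\alpha)<c$, then $\mathrm{dec}_\alpha(2hc)\ge1/(2h)$. If $\mathrm{dec}_\alpha(c)>2/h$, then $C_h(\alpha)\le hc$.*

## 4 Projected Tilted Policies

Standard analyses show that a potential falls in expectation and then apply a concentration inequality, which costs $\log(1/\delta)$. We avoid this step by choosing a reference density under which the total weight of the models falls by the same factor for every outcome.

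**Lemma 2 (Equalizing density).** *For every belief $u$, design $\xi$ and $\alpha\in(0,1)^\Theta$, there are a density $q$ and a number $0<z\le1-J_\alpha(u,\xi)$ with the following properties. The density $q$ is positive exactly where $\sum_\theta u_\theta p_{\theta,\xi}$ is positive, and at every such $x$,*

$$\sum_\theta u_\theta\left(\frac{p_{\theta,\xi}(x)}{q(x)}\right)^{\alpha_\theta}=z. \tag{2}$$

**Definition 4 (Projected tilted policy).** Fix $h,\alpha,\delta,T$ and a threshold $c<C_h(\alpha)$. Let $v_1$ be uniform on $\Theta$. For $t=1,\dots,T$:

1. *Project.* If no belief in $\mathcal U_h$ is supported within the support of $v_t$, stop. Otherwise let $u_t:=\arg\min_{u\in\mathcal U_h}\mathrm{KL}(u\,\|\,v_t)$.
2. *Design.* Choose $\xi_t$ with $J_\alpha(u_t,\xi_t)\ge c$, take $(q_t,z_t)$ from Lemma 2, and observe $x_t$.
3. *Tilt.* If $q_t(x_t)=0$, set $v_{t+1}:=0$. Otherwise set
$$v_{t+1,\theta}:=\frac{u_{t,\theta}}{z_t}\left(\frac{p_{\theta,\xi_t}(x_t)}{q_t(x_t)}\right)^{\alpha_\theta}.$$

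If $\tau\le T$ experiments were performed, return

$$\hat S:=\Big\{\theta:\ \prod_{t\le\tau}p_{\theta,\xi_t}(x_t)>\delta_\theta\prod_{t\le\tau}q_t(x_t)\Big\}.$$

For a scalar order, $q_t\propto(\sum_\theta u_{t,\theta}\,p_{\theta,\xi_t}^\alpha)^{1/\alpha}$. Steps 2 and 3 are then the Sibson design criterion and the $\alpha$-tilted update of Abdulsamad et al. (2026). The projection keeps the belief undecided, so an informative design is always available.

**Proposition 2 (Confidence set).** *Let $h\ge2$, let $\alpha,\delta\in(0,1)^\Theta$ be arbitrary, and put $b:=\max_\theta\alpha_\theta\log(1/\delta_\theta)$. If $T\ge1$ and $T\,C_h(\alpha)>b+\log n$, then for a suitable threshold $c$:*

1. *$\mathbb P_\theta(\theta\notin\hat S)\le\delta_\theta$ for every $\theta$;*
2. *for every sequence of outcomes, no belief in $\mathcal U_h$ is supported within $\hat S$.*

When the Helly number is at most $h$, the second property means that one decision is acceptable for all of $\hat S$.

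## 5 Adaptive Lower Bound

For the converse, we run an arbitrary procedure on outcomes drawn from reference densities $q_\xi$. Write $\mathbb Q$ for the law of this run, and let

$$\Lambda_\theta:=\prod_t \frac{p_{\theta,\xi_t}(x_t)}{q_{\xi_t}(x_t)}.$$

The chain rule for relative entropy is of no use here, because $\mathrm{KL}(q_\xi\,\|\,p_{\theta,\xi})$ may be infinite. The next inequality replaces it.

**Lemma 3 (One-sided subadditivity).** *For every $T$-round procedure, every $\theta$ and every $\alpha_\theta\in(0,1/2]$,*

$$\mathbb E_{\mathbb Q}\Big[\big(1-\Lambda_\theta^{\alpha_\theta}\big)_+^2\Big]\le2\,\mathbb E_{\mathbb Q}\Big[\sum_tH_{\alpha_\theta}(p_{\theta,\xi_t},q_{\xi_t})\Big].$$

The law $\mathbb Q$ is the same for all models. We can therefore average the inequality over a belief, and the right side is controlled by the value of a single round.

**Proposition 3 (Lower bound).** *Let $h\ge2$, $\delta_\theta\le h^{-3}$ and $\alpha_\theta=1/\log(1/\delta_\theta)$. For every decision problem, whatever its Helly number, $T^\star(\delta)\ge1/(64\,h\,C_h(\alpha))$.*

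## 6 Losses, Model Classes and Error Exponents

In Corollaries 1–3, $\delta$ is a scalar and $\alpha=1/\log(1/\delta)$. We write $T^\star_\varepsilon$ to display the accuracy. The coefficient is always computed at accuracy $\varepsilon$.

**Estimation and Reward Maximization.** These two families can have large Helly numbers. Doubling the accuracy parameter removes the dependence on $h$.

**Corollary 1 (Metric and reward losses).** *Let $\delta\le1/8$. For every loss, $T^\star_\varepsilon(\delta)\ge1/(128\,C_2(\alpha))$. Moreover:*

1. *If decisions are the points of a metric space and $L(\theta,a)=\mathrm{dist}(\varphi(\theta),a)$, then*
$$T^\star_{2\varepsilon}(\delta)\le1+\frac{1+\log n}{C_2(\alpha)}.$$
2. *Suppose each decision $a$ is also a design whose outcome includes a reward in $[0,1]$ with mean $m_\theta(a)$, and $L(\theta,a)=\sup_{a'}m_\theta(a')-m_\theta(a)$. Then, for $\varepsilon\in(0,1]$ and a universal constant $K$,*
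$$T^\star_{2\varepsilon}(\delta)\le K\log n\left(\frac1{C_2(\alpha)}+\frac{\log(1/\delta)}{\varepsilon^2}\right).$$

The last term is the cost of comparing two noisy rewards. By (1), it is absorbed into $1/C_2(\alpha)$ whenever two models have no common acceptable decision and are within relative entropy $O(\varepsilon^2)$ at every design.

**Regular Likelihoods.** When relative entropy and Hellinger distance are comparable, the factor $\log n$ disappears for $\delta\le 1/n$.

**Corollary 2 (Constant-factor characterization).** *Suppose the Helly number is at most $h$, and $\mathrm{KL}(p_{\theta',\xi}\,\|\,p_{\theta,\xi})\le\kappa H_{1/2}(p_{\theta,\xi},p_{\theta',\xi})$ for all $\theta,\theta',\xi$. For $\delta\le\min\{1/n,h^{-3}\}$,*

$$\frac{\log(1/\delta)}{256\,h\,\kappa\,C_h(1/2)}\le T^\star(\delta)\le1+\frac{3\log(1/\delta)}{2\,C_h(1/2)}.$$

Unit-variance Gaussian outcomes with means in $[0,1]$ satisfy the condition with $\kappa=5$.

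**Infinite Classes.** For infinite $\Theta$, we define the coefficients using finitely supported beliefs. Proposition 3 then holds unchanged, by restriction to finite subclasses. The upper bound extends by covering.

**Corollary 3 (Covering).** *Let $\Theta_0\subseteq\Theta$ be finite, with Helly number at most $h$ at accuracy $\varepsilon$. Suppose every $\theta\in\Theta$ has some $\theta_0\in\Theta_0$ with*

$$L(\theta,\cdot)\le L(\theta_0,\cdot)+\varepsilon',\qquad \sup_\xi\int\frac{p_{\theta,\xi}^2}{p_{\theta_0,\xi}}\le\delta^{-1/T}.$$

*If $T\,C_h(\alpha)>3+\log|\Theta_0|$, then $T^\star_{\varepsilon+\varepsilon'}(\delta)\le T$.*

**Error Exponents.** Fix target exponents $e_\theta>0$. Let $R^\star(e)$ be the supremum of all $R\ge0$ for which some sequence of $T$-round procedures satisfies

$$\liminf_{T\to\infty}\ \frac1T\log\frac1{\mathbb P_\theta(\theta\notin G_{\hat a})}\ \ge\ R\,e_\theta\qquad\text{for every }\theta.$$

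As $e$ varies, $R^\star(e)$ traces the boundary of the region of achievable exponents. Define

$$C^0_h(e):=\inf_{u\in\mathcal U_h}\ \max_\xi\ \inf_q\ \sum_\theta\frac{u_\theta}{e_\theta}\,\mathrm{KL}(q\,\|\,p_{\theta,\xi}),$$

with the convention $0\cdot\infty=0$.

**Proposition 4 (Fixed-budget exponents).** *If $\Theta,\Xi,\mathcal X$ are finite and the Helly number is at most $h$, then*

$$C_h^0(e)\le R^\star(e)\le h\,C_h^0(e).$$

*The same inequalities hold with $h=2$, for every continuous $e$, for best-arm identification over all Bernoulli bandits with means in $(0,1)^k$ and a unique best arm.*

Thus the exponent region of an identification problem is determined within a factor of two, regardless of the number of models or arms. The standard single-letter upper bound on $R^\star(e)$ (Komiyama et al., 2022; Degenne, 2023) is

$$\inf_{(q_\xi)}\ \sup_{\lambda,a}\ \inf_{\theta\notin G_a}\ \frac{\mathbb E_{\xi\sim\lambda}\mathrm{KL}(q_\xi\,\|\,p_{\theta,\xi})}{e_\theta}.$$

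An undecided belief puts mass at least $1/h$ outside each $G_a$, so this bound is at most $hC_h^0(e)$. For identification problems, it too is therefore tight within a factor of two.

## 7 Related Work

Our closest predecessors are Foster et al. (2023) and Chen et al. (2024). The first introduces the constrained DEC, and the second develops a quantile version for general losses. Both coefficients use the Hellinger distance. Their upper bounds contain an estimation factor of at least $\log(n/\delta)$, and their DEC lower bounds do not increase as $\delta\to0$. Ma et al. (2024) and Bongole et al. (2026) develop confidence-dependent versions of the Le Cam and Fano methods, the latter for interactive problems. These are lower-bound techniques, whereas Proposition 1 is two-sided. For two hypotheses and a single design, Pensia et al. (2024) already characterize sample complexity by a Hellinger divergence whose order depends on the error probabilities.

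For fixed-budget testing, Nitinawarat et al. (2013) determine the exponent of non-adaptive policies and bound the adaptive one. Carpentier and Locatelli (2016) and Degenne (2023) show that the exponents of different bandit instances must be traded against one another. Komiyama et al. (2022) describe the optimal trade-off by a limit of batched games, which Vijayan (2025) studies as a differential game. The converse half of Proposition 4 is the change-of-measure argument of this literature. To our knowledge, achievability within a constant factor of a single-letter formula is new.

Several of our tools are established. Sibson's information is a rescaling of the function $E_0$ of Gallager (1965). Abdulsamad et al. (2026) pair it with the tilted posterior as a design rule under misspecification. Softened posterior updates for noisy search go back to Burnashev and Zigangirov (1974). Entropic projections are standard in online learning (Herbster and Warmuth, 2001), and Price and Zhou (2023) cap posterior weights in active learning. The set $\hat S$ is a likelihood-ratio confidence set (Wasserman et al., 2020). Lemma 3 is a variant of Hellinger subadditivity (Jayram, 2009; Foster et al., 2021) that is uniform in the order.

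## 8 Closed-Form Examples

We examine two questions: whether the usual divergences could have sufficed, and whether the remaining factors in Proposition 1 can be removed.

**Searching for an Anomaly.** Let $\Theta=\Xi=\{1,\dots,n\}$. The goal is to identify $\theta$, and design $\xi$ observes the bit $B=\mathbf 1\{\xi=\theta\}$ through a channel. With $\alpha=1/\log(1/\delta)$, we compare two channels:

1. The *Gaussian channel* reveals $B$ with probability $\alpha$, and otherwise returns a draw from $\mathrm N(B,1)$.
2. The *erasure channel* returns a blank with probability $(1-\alpha)e^{-1/8}$, and otherwise reveals $B$.

**Proposition 5 (Separation).** *Let $\delta\le1/8$. For every design and every pair of models, the two problems have the same Hellinger distance and the same relative entropy. Nevertheless,*

$$T^\star_{\rm Gaussian}(\delta)\ge\frac{n\log(1/\delta)}{192},\qquad T^\star_{\rm erasure}(\delta)\le\big\lceil18n+72\log(1/\delta)\big\rceil.$$

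Upper and lower bounds that depend on the likelihoods only through these pairwise divergences must therefore differ by a factor of order $\min\{n,\log(1/\delta)\}$. At $\delta=e^{-n}$ this factor is of order $n$, against $\log n$ in Proposition 1.

**The Remaining Factors.** For our coefficient, both remaining factors are needed.

**Proposition 6 (Sharpness).** *Let $n\ge2$ and $\alpha=1/\log(1/\delta)$. There is an identification problem with $T^\star(\delta)\,C_2(\alpha)\ge\frac14\log_2(7n/8)$ for every $\delta\le1/8$. There is also a problem with Helly number $h=n$ and $T^\star(\delta)\,C_h(\alpha)\le1/h$ for every $\delta\le h^{-3}$.*

## 9 Discussion

The budget needed for a reliable decision is governed by a single-round coefficient in which each model is compared with a reference at an order set by its own failure probability. For identification, this gives the sample complexity within $O(\log n)$ for all $\delta\le1/8$, and the region of error exponents within a factor of two.

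The results have limits. For losses with a large Helly number and no metric or reward structure, the bounds differ by an additional factor $h$. Proposition 6 shows that removing it would require a different coefficient. Our budget is fixed in advance and our loss is charged only to the final decision, so cumulative regret and expected stopping times are not covered. Finally, the policy stores one weight per model, which is impractical for very large classes.

## A Organization of the Appendix

Appendices B.1–B.5 prove the main characterization. Appendix B.6 proves the duality with the DEC, B.7 and B.8 prove the results of Section 6, and B.9 treats the examples.

## B Proofs

### B.1 Proof of Lemma 2

Drop $\xi$ from the notation, and let $\theta$ range over the support of $u$. Fix $z>0$. If all $p_\theta(x)$ vanish, set $q_z(x)=0$. Otherwise the map

$$r\mapsto\sum_\theta u_\theta\,(p_\theta(x)/r)^{\alpha_\theta}$$

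is continuous and strictly decreasing from $\infty$ to $0$ on $(0,\infty)$. Let $q_z(x)$ be the unique $r$ at which it equals $z$. This function is measurable in $x$ and continuous in $z$.

At $r=q_z(x)$, each summand is at most $z$, and at least one of the powers is at least $z$. Hence

$$\max_\theta\ p_\theta(x)\,(u_\theta/z)^{1/\alpha_\theta}\ \le\ q_z(x)\ \le\ \max_\theta\ p_\theta(x)\,z^{-1/\alpha_\theta}.$$

By dominated convergence, $\int q_z$ is finite and continuous in $z$. It tends to $\infty$ as $z\to0$ and to $0$ as $z\to\infty$. Choose $z$ with $\int q_z=1$ and set $q=q_z$, which gives (2). Multiplying (2) by $q$ and integrating yields

$$z=1-\sum_\theta u_\theta H_{\alpha_\theta}(p_\theta,q)\le1-J_\alpha(u,\xi).\qquad\square$$

### B.2 Proof of Proposition 2

We use the following standard inequality.

**Lemma 4 (Pythagorean inequality; Csiszár, 1975).** *Let $\mathcal U$ be a closed convex set of probability vectors, and let $v$ be a probability vector. If $u^\star$ minimizes $\mathrm{KL}(\cdot\,\|\,v)$ over $\mathcal U$ with a finite value, then every $u\in\mathcal U$ satisfies $\mathrm{KL}(u\,\|\,v)\ge\mathrm{KL}(u\,\|\,u^\star)+\mathrm{KL}(u^\star\,\|\,v)$.*

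Choose $c<C_h(\alpha)$ with $Tc>b+\log n$. Since $u_t\in\mathcal U_h$, the design required in Step 2 exists.

*Coverage.* Under $\mathbb P_\theta$, the process

$$M_t=\prod_{s\le\min\{t,\tau\}}\frac{q_s(x_s)}{p_{\theta,\xi_s}(x_s)}$$

is almost surely well defined and is a nonnegative supermartingale with $M_0=1$. If $\theta\notin\hat S$, then $M_T\ge1/\delta_\theta$. Markov's inequality proves the first claim.

*No undecided belief survives.* Fix a sequence of outcomes, and suppose that $u\in\mathcal U_h$ is supported within $\hat S$. Every $\theta$ in its support has $p_{\theta,\xi_t}(x_t)>0$ for all $t\le\tau$.

We show by induction that, for $t\le\tau+1$, $v_t$ is a probability vector and $\mathrm{KL}(u\,\|\,v_t)<\infty$. For $t=1$, the divergence is at most $\log n$. Suppose the claim holds at some $t\le\tau$. Lemma 4 gives $\mathrm{KL}(u\,\|\,u_t)\le\mathrm{KL}(u\,\|\,v_t)$, so the support of $u_t$ contains that of $u$. By Lemma 2, $q_t(x_t)>0$, and by (2), $v_{t+1}$ is a probability vector. Using $\log z_t\le-c$, we obtain

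$$\begin{aligned}\mathrm{KL}(u\,\|\,v_{t+1})&=\mathrm{KL}(u\,\|\,u_t)+\log z_t+\sum_\theta u_\theta\alpha_\theta\log\frac{q_t(x_t)}{p_{\theta,\xi_t}(x_t)}\\&\le\mathrm{KL}(u\,\|\,v_t)-c+\sum_\theta u_\theta\alpha_\theta\log\frac{q_t(x_t)}{p_{\theta,\xi_t}(x_t)}.\end{aligned}\tag{3}$$

The right side is finite, which completes the induction.

In particular, $u$ is supported within the support of $v_{\tau+1}$. The policy therefore did not stop early, and $\tau=T$. Summing (3) and using the definition of $\hat S$ gives

$$0\le\mathrm{KL}(u\,\|\,v_{T+1})\le\log n-Tc+\sum_\theta u_\theta\alpha_\theta\log(1/\delta_\theta)\le\log n-Tc+b<0,$$

a contradiction. $\square$

### B.3 Proof of Lemma 3

Write $\alpha=\alpha_\theta$. Let $Y_t$ be the $\alpha$-th power of the likelihood ratio after $t$ rounds, with $Y_0=1$, and keep it constant once the procedure stops. Condition on the procedure's internal randomness and on the history before a round $t$ that is performed. Put

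$$W=\left(\frac{p_{\theta,\xi_t}(x_t)}{q_{\xi_t}(x_t)}\right)^\alpha,\qquad d_t=H_\alpha(p_{\theta,\xi_t},q_{\xi_t}).$$

Then $\mathbb EW=1-d_t$. Since $2\alpha\le1$, Jensen's inequality gives $\mathbb EW^2\le(\mathbb EW^{1/\alpha})^{2\alpha}\le1$.

Let $y=\min\{Y_{t-1},1\}$. We have $Y_t\ge yW$, so

$$\mathbb E(1-Y_t)_+^2\le\mathbb E(1-yW)^2\le1-2y(1-d_t)+y^2\le(1-Y_{t-1})_+^2+2d_t.$$

Take full expectations and sum over $t$. $\square$

### B.4 Proof of Proposition 3

If $\mathcal U_h$ is empty, there is nothing to prove. Otherwise let $c>C_h(\alpha)$, and choose $u\in\mathcal U_h$ and densities $q_\xi$ such that

$$\sum_\theta u_\theta H_{\alpha_\theta}(p_{\theta,\xi},q_\xi)\le c\qquad\text{for every }\xi. \tag{4}$$

Consider a $T$-round procedure whose failure probabilities are at most $\delta_\theta$. Let $F_\theta=\{\theta\notin G_{\hat a}\}$ and $Y_\theta=\Lambda_\theta^{\alpha_\theta}$. Since $u$ is undecided,

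$$\sum_\theta u_\theta\,\mathbb Q(F_\theta)\ge1/h. \tag{5}$$

We split $F_\theta$ according to whether $Y_\theta\ge3/4$. A change of measure gives

$$\delta_\theta\ge\mathbb P_\theta(F_\theta)\ge\mathbb E_{\mathbb Q}[\Lambda_\theta\mathbf 1_{F_\theta}]\ge(3/4)^{1/\alpha_\theta}\,\mathbb Q(F_\theta,\ Y_\theta\ge3/4).$$

Now $(3/4)^{1/\alpha_\theta}=\delta_\theta^{\log(4/3)}\ge\delta_\theta^{1/3}$. Therefore

$$\mathbb Q(F_\theta,\ Y_\theta\ge3/4)\le\delta_\theta^{2/3}\le h^{-2}\le\frac1{2h}. \tag{6}$$

Since $\alpha_\theta\le1/\log8<1/2$, Lemma 3 applies. Together with Markov's inequality and (4), it gives

$$\sum_\theta u_\theta\,\mathbb Q(Y_\theta<3/4)\le16\sum_\theta u_\theta\,\mathbb E_{\mathbb Q}(1-Y_\theta)_+^2\le32\,Tc. \tag{7}$$

Combining (5)–(7) yields $1/h\le1/(2h)+32\,Tc$, so $Tc\ge1/(64h)$. Let $c$ decrease to $C_h(\alpha)$. $\square$

### B.5 Proof of Proposition 1

The lower bound is Proposition 3. For the upper bound, we may assume $C_h(\alpha)>0$. Apply Proposition 2 with $b=1$ and $T=1+\lfloor(1+\log n)/C_h(\alpha)\rfloor$.

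Suppose $\hat S$ were contained in no $G_a$. It would then have a subset of $m\le h$ models contained in no $G_a$. The uniform belief on this subset gives each $G_a$ mass at most $1-1/m\le1-1/h$, contradicting Proposition 2. Hence some decision $\hat a$ satisfies $\hat S\subseteq G_{\hat a}$. This decision fails only if $\theta\notin\hat S$, which has probability at most $\delta_\theta$. $\square$

### B.6 Proof of Lemma 1

For given $(q_\xi)$, $\lambda$ and $\rho$, write $f_\theta=\rho(a:\theta\notin G_a)$ and $d_\theta=\mathbb E_{\xi\sim\lambda}H_{\alpha_\theta}(p_{\theta,\xi},q_\xi)$.

If $C_h(\alpha)<c$, choose $u$ and $(q_\xi)$ as in (4). For every $\lambda$ and $\rho$, the $u$-average of $f_\theta-d_\theta/(2hc)$ is at least $1/(2h)$. Some $\theta$ therefore has $f_\theta\ge1/(2h)$ and $d_\theta\le2hc$.

If $\mathrm{dec}_\alpha(c)>2/h$, then some $(q_\xi)$ satisfies $\max_\theta\{f_\theta-d_\theta/(hc)\}\ge1/h$ for all $\lambda$ and $\rho$. Since $\Theta$ is finite, the minimax theorem gives a belief $u$ with

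$$u(\Theta\setminus G_a)-\frac1{hc}\sum_\theta u_\theta H_{\alpha_\theta}(p_{\theta,\xi},q_\xi)\ge\frac1h\qquad\text{for all }a,\xi.$$

Thus $u\in\mathcal U_h$ and $\sup_\xi J_\alpha(u,\xi)\le hc$. $\square$

### B.7 Proofs of Corollaries 1–3

*Corollary 1.* The lower bound is Proposition 3 with $h=2$.

For metric losses, apply Proposition 2 with $h=2$ and $b=1$. Any two models $\theta,\theta'\in\hat S$ have a common acceptable decision, since otherwise the uniform belief on the pair would lie in $\mathcal U_2$. Hence $\mathrm{dist}(\varphi(\theta),\varphi(\theta'))\le2\varepsilon$. Return $\varphi(\theta')$ for any $\theta'\in\hat S$, or an arbitrary decision if $\hat S$ is empty.

For rewards, apply Proposition 2 with $h=2$, the same $\alpha$, and level $\delta/2$, so that $b\le2$. The uniform belief on any nonempty $S\subseteq\hat S$ lies outside $\mathcal U_2$, so some decision is acceptable for more than half of $S$. Choosing such decisions repeatedly gives a list of $m\le\lceil\log_2n\rceil$ decisions that contains an $\varepsilon$-optimal one for each model in $\hat S$.

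Given $m$ arms with rewards in $[0,1]$, median elimination uses a predetermined number $O(m\varepsilon^{-2}\log(2/\delta))$ of samples. With probability at least $1-\delta/2$, it returns an arm whose mean is within $\varepsilon$ of the largest (Even-Dar et al., 2006). Run it on the list with fresh samples and take a union bound. $\square$

*Corollary 2.* The upper bound follows as in B.5 from Proposition 2 with order $1/2$, because $b+\log n\le\frac32\log(1/\delta)$.

For the lower bound, use $q=p_{\theta',\xi}$ in the definition of $J_\alpha$ and average over $\theta'\sim u$. By (1) and the assumption,

$$J_\alpha(u,\xi)\le\alpha\kappa\sum_{\theta,\theta'}u_\theta u_{\theta'}H_{1/2}(p_{\theta,\xi},p_{\theta',\xi})\le4\alpha\kappa\,J_{1/2}(u,\xi).$$

The last step uses $H_{1/2}(p,p')\le2H_{1/2}(p,q)+2H_{1/2}(p',q)$, which holds for every $q$. Hence $C_h(\alpha)\le4\alpha\kappa\,C_h(1/2)$, and Proposition 3 applies. $\square$

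*Corollary 3.* Restricting to $\Theta_0$ can only increase the coefficient. Apply Proposition 2 on $\Theta_0$ at level $\delta^3$, so that $b=3$, and choose $\hat a$ as in B.5.

Fix $\theta$ and its representative $\theta_0$, and let $F=\{L(\theta_0,\hat a)>\varepsilon\}$. By successive conditioning, $d\mathbb P_\theta/d\mathbb P_{\theta_0}$ has second moment at most $1/\delta$ under $\mathbb P_{\theta_0}$. The Cauchy–Schwarz inequality gives $\mathbb P_\theta(F)\le\sqrt{\delta^3/\delta}=\delta$. Outside $F$ we have $L(\theta,\hat a)\le\varepsilon+\varepsilon'$. $\square$

### B.8 Proof of Proposition 4

If $\mathcal U_h$ is empty, one decision is acceptable for every model and all three quantities are infinite. Assume it is nonempty.

*Converse.* Let $c>C_h^0(e)$ be finite. Choose a finitely supported $u\in\mathcal U_h$ and densities $q_\xi$ with $\sum_\theta u_\theta\mathrm{KL}(q_\xi\,\|\,p_{\theta,\xi})/e_\theta\le c$ for every $\xi$. For any $T$-round procedure, the chain rule gives

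$$\sum_\theta\frac{u_\theta}{e_\theta}\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_\theta)\le Tc.$$

Let $R<R^\star(e)$. For large $T$, some procedure has $\mathbb P_\theta(F_\theta)\le\exp(-RTe_\theta)$ throughout the support of $u$. Data processing then yields

$$\mathbb Q(F_\theta)\,RTe_\theta\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_\theta)+\log2.$$

We may assume $R>0$. Multiply by $u_\theta/e_\theta$, sum, and use (5) to obtain $RT/h\le Tc+O(1)$. Hence $R\le hc$.

*Achievability for finite classes.* For $0<s<\min_\theta e_\theta$, define

$$\Phi_s(u,q)=\max_\xi\ \frac1s\sum_\theta u_\theta H_{s/e_\theta}(p_{\theta,\xi},q_\xi).$$

This function is continuous on the compact set of pairs consisting of a belief $u\in\mathcal U_h$ and a family $q=(q_\xi)$ of distributions on $\mathcal X$. Its minimum is $C_h(s/e)/s$, where $s/e$ denotes the vector $(s/e_\theta)$. By (1), $\Phi_s$ increases as $s\downarrow0$ to a function whose infimum is $C_h^0(e)$.

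Let $0<R<C_h^0(e)$. The compact sets $\{\Phi_s\le R\}$ are nested and have empty intersection, so one of them is empty. For that $s$ we have $C_h(s/e)>sR$. Take $\alpha=s/e$ and $\delta_\theta=\exp(-RTe_\theta)$, so that $b=sRT$. The condition of Proposition 2 holds for all large $T$. Choosing $\hat a$ as in B.5 gives failure probabilities at most $\exp(-RTe_\theta)$.

*Achievability for Bernoulli bandits.* Let $0<R<C_2^0(e)$, and let $\theta_1,\theta_2,\dots$ be dense in $\Theta$. Every finite subclass has coefficient at least $C_2^0(e)$. There are therefore budgets $T_1<T_2<\cdots$ such that, for $T\ge T_j$, some $T$-round procedure has failure probability at most $\exp(-RTe_{\theta_i})$ under $\theta_i$ for all $i\le j$. At budget $T$, use the procedure for the largest $j$ with $T_j\le T$. This sequence achieves exponent $Re_{\theta_i}$ at every $\theta_i$.

Fix any $\theta$, and let $\theta_i$ have the same best arm. Put $\gamma_i=\max_{\xi,x}\log\big(p_{\theta,\xi}(x)/p_{\theta_i,\xi}(x)\big)$. Then $\mathbb P_\theta(F_\theta)\le e^{T\gamma_i}\,\mathbb P_{\theta_i}(F_{\theta_i})$, so the exponent at $\theta$ is at least $Re_{\theta_i}-\gamma_i$. Letting $\theta_i\to\theta$ gives $Re_\theta$. $\square$

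### B.9 Proofs of Propositions 5 and 6

*Proposition 5.* Let $f_B$ be the law of the outcome given the bit $B$. For both channels, $\int\sqrt{f_0f_1}=(1-\alpha)e^{-1/8}$, and the relative entropy between $f_0$ and $f_1$ is infinite in both directions. Every $p_{\theta,\xi}$ equals $f_0$ or $f_1$, so all pairwise divergences agree.

For the Gaussian channel,

$$H_\alpha(f_1,f_0)=1-(1-\alpha)e^{-\alpha(1-\alpha)/2}\le3\alpha/2.$$

Taking $u$ uniform and $q=f_0$ gives $C_2(\alpha)\le3\alpha/(2n)$. Proposition 3 yields the lower bound.

For the erasure channel, query the streams in order, moving on each time a bit is revealed. This identifies $\theta$ after at most $n$ reveals. Each round gives a reveal independently with probability at least $1-e^{-1/8}\ge1/9$. At the stated budget, the number of reveals has mean $\mu\ge\max\{2n,8\log(1/\delta)\}$. By the Chernoff bound, it falls below $\mu/2$ with probability at most $e^{-\mu/8}\le\delta$. $\square$

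*Proposition 6.* For the first claim, the goal is to identify $\theta$, and the designs are all noiseless questions "is $\theta\in S$?". A belief in $\mathcal U_2$ has no atom larger than $1/2$, so some set has mass $s\in[1/3,2/3]$. For the corresponding question, Hölder's inequality and $\alpha\le1/2$ give

$$J_\alpha=1-\big(s^{1/\alpha}+(1-s)^{1/\alpha}\big)^\alpha\ge1-\sqrt{s^2+(1-s)^2}\ge1-\frac{\sqrt5}3>\frac14.$$

Hence $C_2(\alpha)\ge1/4$. The success probabilities of a $T$-round procedure sum to at most $2^T$ over the $n$ models, so $T^\star(\delta)\ge\log_2(7n/8)$.

For the second claim, let the decisions be the elements of $\Theta$, with $G_a=\Theta\setminus\{a\}$. The Helly number is $n$. Let the only design return a uniformly random element of $\Theta\setminus\{\theta\}$. Returning the observed element never fails, so $T^\star(\delta)\le1$. Taking $u$ and $q$ uniform gives $C_n(\alpha)\le1-(1-1/n)^{1-\alpha}\le1/n$. $\square$
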